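# The approximate Hahn–Banach theorem beyond locally convex spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The approximate Hahn–Banach theorem of Dinh and Mo concerns lower semicontinuous extended sublinear functions on a locally convex space. We study how far local convexity can be removed when the approximating linear functionals are not required to be continuous. We construct a separable F-space with separating dual which is not locally convex and on which this form of the theorem holds. It also holds on a nonzero quotient of this space whose dual is trivial. On both spaces, every proper lower semicontinuous convex function is the supremum of its possibly discontinuous affine minorants. Among F-spaces with a base of weakly closed neighbourhoods, the theorem is equivalent to a one-sided form of local convexity. In contrast, it fails on every non-locally convex quasi-Banach space whose nonzero closed subspaces all have nonzero dual. Each such space carries a lower semicontinuous extended sublinear function with no linear minorant at all.

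## 1. INTRODUCTION AND PRELIMINARY

The classical Hahn–Banach theorem and its Lagrange form [13] need no topology. This changes when the sublinear function may take the value $+\infty$, since it may then dominate no linear functional. Dinh and Mo recovered both theorems in approximate form by assuming lower semicontinuity. Their extension theorem is the following.

**Theorem 1.1** [3, Corollary 3.1] *Let $X$ be a locally convex Hausdorff space, $S$ a lower semicontinuous extended sublinear function on $X$, $F$ a closed subspace, and $\phi$ a continuous linear functional on $F$ with $\phi\le S$ on $F$. Then there is a net of continuous linear functionals $z_i\le S$ on $X$ converging to $\phi$ pointwise on $F$.*

Can local convexity be dropped? Consider F-spaces, that is, complete metrizable topological vector spaces. If the $z_i$ must be continuous, the answer is no. The conclusion forces closed subspaces to be weakly closed, and Kalton [6] proved that an F-space with this property is locally convex.

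In the classical theorems, however, and in the approximate theorem of Dinh, Ernst, López and Volle [2], the functionals are merely linear. We say that a topological vector space has the **approximate Hahn–Banach property (AHB)** if the conclusion of Theorem 1.1 holds on it for all $S,F,\phi$, with linear but possibly discontinuous $z_i$. Kalton's theorem does not decide which spaces have (AHB), because every subspace is an intersection of hyperplanes.

The property can fail. On $\ell_p$, $0<p<1$, let $S(x)=-\|x\|_p$ for $x\ge0$ and $S(x)=+\infty$ otherwise. If $z\le S$ is linear, then $-z$ is positive and hence continuous. This gives the false inequality $\|x\|_p\le c\|x\|_1$ for $x\ge0$. One may therefore expect (AHB) to characterize local convexity among F-spaces. Our main result disproves this, and two further results locate the boundary.

- There are non-locally convex F-spaces with (AHB), one with separating dual and one with trivial dual (Theorem 3.1).
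- For F-spaces with a base of weakly closed neighbourhoods, (AHB) is equivalent to the condition in Definition 1.1 below (Theorems 2.1 and 2.2).
- A quasi-Banach space with (AHB) is locally convex, provided that each of its nonzero closed subspaces has nonzero dual (Theorem 4.1).

We know of no earlier non-locally convex F-space with (AHB). The criteria in [1, 2] concern one sublinear or homogeneous function at a time. The non-locally convex spaces with the Hahn–Banach extension property in [4] are not metrizable. The one in [8] is not complete, and the property proved there concerns subspaces only. Property (AHB) is also automatic for a topology weaker than the finest locally convex topology, but by Baire's theorem an F-space of that kind is locally convex.

All spaces are real and Hausdorff, and neighbourhoods are neighbourhoods of $0$. We write $X^*$ and $X^\#$ for the topological and algebraic duals, and $X_\sigma$ for $X$ with the locally convex topology $\sigma(X,X^\#)$. An *extended sublinear* function $S:X\to\mathbb R\cup\{+\infty\}$ is subadditive and positively homogeneous, with $S(0)=0$. We abbreviate lower semicontinuous to lsc.

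An F-space is given an F-norm $|\cdot|$ with $|tx|\le|x|$ for $|t|\le1$, and we put $U_r=\{x:|x|\le r\}$. By the Aoki–Rolewicz theorem [9], a quasi-Banach space has an equivalent quasi-norm for which $\|\cdot\|^p$ is subadditive for some $p\in(0,1]$. We then take $|x|=\|x\|^p$. Finally, let
$$\Delta_n=\Big\{t\in\mathbb R_+^n:\ \sum_j t_j\le1\Big\}.$$

**Definition 1.1** For $V,U\subset X$ and $M\ge1$, we write $O(V,U,M)$ if, for all $n$, all $x_1,\dots,x_n\in V$ and all $\lambda\in\Delta_n$, there is $s\in\Delta_n$ such that
$$\sum_j(\lambda_j+Ms_j)x_j\in U .$$
The space $X$ is **one-sidedly locally convex** if for every neighbourhood $U$ there are a neighbourhood $V$ and $M\ge1$ with $O(V,U,M)$.

Thus a convex combination of small vectors may be large, but it can be made small by *increasing* its coefficients by a bounded total amount. The property passes to quotients and to products with a locally convex space.

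Section 2 relates this condition to (AHB) and to the approximate Hahn–Banach–Lagrange theorem. Section 3 contains the examples. Section 4 treats quasi-Banach spaces.

## 2. One-sided local convexity and the approximate Hahn–Banach theorem

**Proposition 2.1** *For a topological vector space $X$, the following are equivalent:*

(a) *$X$ has (AHB);*

(b) *every lsc extended sublinear function on $X$ has a minorant in $X^\#$;*

(c) *for every closed convex $C\subset X$ with $0\notin C$, some $\ell\in X^\#$ satisfies $\ell\ge1$ on $C$;*

(d) *every proper lsc convex function on $X$ is the supremum of its possibly discontinuous affine minorants.*

*These properties pass to closed subspaces and to quotients by closed subspaces.*

*Proof.* [(a) ⇒ (b)] Take $F=\{0\}$.

[(d) ⇒ (b)] By homogeneity, the linear part of an affine minorant of $S$ is a minorant of $S$.

[(b) ⇒ (c)] Assume $C\neq\emptyset$, and let $U$ be a balanced open neighbourhood missing $C$. Then $U$ misses $sC$ for all $s\ge1$. Let $P$ be the closure of the convex cone
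$$\{(sy,r): s\ge0,\ y\in C,\ r\ge-s\}.$$
It misses $U\times(-\infty,-1)$, so it contains no point $(0,r)$ with $r<0$. Being a closed cone, it therefore contains no vertical line. Hence $P$ is the epigraph of an lsc extended sublinear function $S$, and $S\le-1$ on $C$. If $z\le S$ is linear, take $\ell=-z$.

[(c) ⇒ (a), (d)] By translation, closed convex subsets of $X$ are closed in $X_\sigma$. So lsc convex functions on $X$ are lsc on $X_\sigma$. Apply Theorem 1.1 and the Fenchel–Moreau theorem in $X_\sigma$.

Property (c) passes to closed subspaces by restriction. It passes to quotients because a linear functional bounded below on the preimage of a nonempty set vanishes on the kernel of the quotient map. ∎

**Theorem 2.1** [Sufficiency] *Every one-sidedly locally convex space has (AHB).*

*Proof.* We verify (c). Let $C$ be nonempty, closed and convex, with $0\notin C$. Take a balanced neighbourhood $U$ missing $C$, and $V,M$ with $O(V,U,M)$. Put
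$$P=[0,\infty)C,\qquad C'=[1,\infty)C,\qquad A=\operatorname{conv}(P\cap V).$$
Then $P$ is a convex cone, $C'+P\subset C'$ and $C'\cap U=\emptyset$.

Suppose that $a-a'\in C'$ with $a,a'\in A$. Then $a\in C'$. By $O(V,U,M)$ there is $w\in P$ with $a+w\in U$. But $a+w\in C'$, a contradiction. So $A-A$ misses $C$.

The set $A-A$ is convex, symmetric and absorbing in the subspace $P-P\supset C$. Its gauge is a seminorm which is at least $1$ on $C$. Separating $C$ from the open unit ball of this seminorm gives a linear functional on $P-P$ which is at least $1$ on $C$. Extend it linearly to $X$. ∎

The Lagrange form of the theorem extends as well. Let $S$ be extended sublinear on $Y$. A map $g$ from a convex set $\operatorname{dom}g\subset X$ into $Y$ is *$S$-convex* if
$$S\big(g(tx+(1-t)x')-tg(x)-(1-t)g(x')\big)\le0$$
for $x,x'\in\operatorname{dom}g$ and $0<t<1$. Expressions involving $g(x)$ are taken to be $+\infty$ outside $\operatorname{dom}g$.

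**Corollary 2.1** [Approximate Hahn–Banach–Lagrange theorem] *Let one of $X,Y$ be one-sidedly locally convex and the other locally convex. Let $C\subset X$ be closed and convex, $f$ proper, lsc and convex on $X$, and $S$ lsc and extended sublinear on $Y$. Let $g$ be $S$-convex, with $\{(x,y,\alpha):S(g(x)-y)\le\alpha\}$ closed. If $\beta=\inf_C(f+S\circ g)$ is finite, then there is a net $(y_i,\gamma_i)$ in $Y^\#\times\mathbb R_+$ with $y_i\le\gamma_iS$, $\gamma_i\to1$ and*
$$\inf_{x\in C}\big[f(x)+\liminf_i y_i(g(x))\big]=\beta .$$

*Proof.* For two locally convex spaces this is part of [3, Theorem 3.1]. In our case $X$, $Y$ and $X\times Y\times\mathbb R$ have (AHB) by Theorem 2.1. Every closedness or lsc hypothesis concerns a convex set or a convex function, so it remains true in $X_\sigma$ and $Y_\sigma$. Apply the cited theorem to these spaces. ∎

The converse of Theorem 2.1 uses completeness through the next lemma.

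**Lemma 2.1** *Let $X$ be an F-space. For $k\ge1$, let $B_k\subset U_{2^{-k}}$ be a finite set containing $0$, and let $v_k\in D_k=\operatorname{conv}B_k$. Suppose that $|\cdot|$ is bounded away from zero on the set of finite sums*
$$\sum_k(t_kv_k+w_k),\qquad t_k\ge0,\quad \sum_k t_k=1,\quad w_k\in D_k. \tag{2.1}$$
*Then $X$ fails (AHB).*

*Proof.* The closure $C$ of this set is convex and omits $0$. Suppose that $\ell\in X^\#$ and $\ell\ge1$ on $C$. As $v_k\in C$, there is $b_k\in B_k$ with $\ell(b_k)\ge1$. The series $c_n=v_1+\sum_{k>n}b_k$ converge to points of $C$. Hence
$$\ell(c_0)=\sum_{k\le n}\ell(b_k)+\ell(c_n)\ge n$$
for every $n$, which is impossible. ∎

We also use the regularization underlying Kalton's argument in [6]. The sets $W_r=\operatorname{conv}U_r$ form a base for a locally convex topology $\tau_0$, possibly non-Hausdorff, which is finer than the weak topology. Put
$$|x|_0=\sup_{r>0}\ \inf_{w\in W_r}|x+w|. \tag{2.2}$$
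This is the $\tau_0$-lsc envelope of $|\cdot|$. It is subadditive, and $|tx|_0\le|x|_0\le|x|$ for $|t|\le1$.

**Theorem 2.2** [Necessity] *Let $X$ be an F-space with (AHB). For every $\tau_0$-closed neighbourhood $U$ of $X$ there are a neighbourhood $V$ and $M\ge1$ with $O(V,U,M)$. Consequently, an F-space with a base of weakly closed neighbourhoods has (AHB) if and only if it is one-sidedly locally convex.*

*Proof.* Suppose that the first assertion fails for $U$, and take $\delta>0$ with $U_\delta\subset U$. Since $U$ is $\tau_0$-closed, $|x|_0\ge\delta$ outside $U$.

Given $k\ge1$ and $r_k>0$, the condition $O(2^{-k}U_{r_k},U,2^k)$ fails. Multiply the offending vectors by $2^k$ and adjoin $0$. We obtain a finite set $B_k\subset U_{r_k}$ and $v_k\in D_k=\operatorname{conv}B_k$ such that $2^{-k}v_k+D_k$ misses $U$. As $0\in D_k$, scaling gives
$$|tv_k+w|_0\ge\delta\qquad(t\ge2^{-k},\ w\in D_k). \tag{2.3}$$

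Choose $r_k\le2^{-k}$ recursively, so small that
$$|y+w|_0\ge|y|_0-2^{-k}\delta/4\qquad(y\in2D_1+\dots+2D_{k-1},\ w\in2W_{r_k}). \tag{2.4}$$
To do so, take a sufficiently fine finite $|\cdot|$-net of the compact set $2D_1+\dots+2D_{k-1}$ and use the $\tau_0$-lower semicontinuity of $|\cdot|_0$ at its points.

Let $x$ be a sum (2.1), with partial sums $\sigma_k$ and $\sigma_0=0$. By (2.4), $|\sigma_k|_0\le|x|_0+\delta/4$ for all $k$. Some $t_k$ is at least $2^{-k}$, and for this $k$, (2.3) gives
$$\delta\le|\sigma_k-\sigma_{k-1}|_0\le2|x|_0+\delta/2.$$
Thus $|x|\ge\delta/4$, and Lemma 2.1 contradicts (AHB). The last assertion now follows with Theorem 2.1. ∎

## 3. Non-locally convex F-spaces with the approximate Hahn–Banach property

**Theorem 3.1** [Main examples] *There are a separable F-space $X$ and a proper closed subspace $G$ such that:*

(i) *$X$ has a base of weakly closed neighbourhoods, so $X^*$ separates points;*

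(ii) *$X$ is one-sidedly locally convex but not locally convex;*

(iii) *$X/G$ is one-sidedly locally convex and $(X/G)^*=\{0\}$.*

*In particular, $X$ and $X/G$ have all the properties in Proposition 2.1.*

The space is assembled from finite-dimensional blocks. In each block we repeatedly enlarge a compact set by adding sums and the points demanded by Definition 1.1. The difficulty is to keep the resulting set from acquiring interior. We choose the new points so that their integer projections are extremely close to rational vectors. Their linear combinations then stay in a null set. Making one choice serve a countable list of maps, each at its own scale, is an idea from the Besicovitch-type constructions of Sawyer [12] and Wisewell [14].

### Rounding in finite dimensions

Fix $k\ge0$. Consider the finite sequences $a^1,\dots,a^r$ in $\{0,1,2,\dots\}^{k+1}$ that are strictly decreasing in the lexicographic order and satisfy
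$$\|a^i\|_1\le(3^k+1)^i\quad\text{for all }i. \tag{3.1}$$
They form a finitely branching tree with no infinite branch. By König's lemma the tree is finite. Choose an integer $N_k$ larger than every $\|a^i\|_1$ occurring in it. Let $E_k=\mathbb R^{N_k}$, with the Euclidean norm and closed unit ball $\mathbb B_k$.

Let $(k_l,\Phi_l)_{l\ge1}$ list all pairs $(k,\Phi)$ in which $\Phi$ is a surjection from $E_k$ onto some $\mathbb R^d$, $d\ge1$, given by an integer matrix. Each pair is listed infinitely often. Write $d_l$ for the rank of $\Phi_l$, and put
$$q_1=2,\qquad q_{l+1}=2(l+1)q_l^{\,l},\qquad\theta_l=l/q_l .$$
Then $\theta_1=1/2$ and $\theta_{l+1}=q_l^{-l}/2\le\theta_l/2$. Hence
$$\sum_{l\ge1}\theta_l\le1,\qquad\sum_{i>l}\theta_i\le q_l^{-l}. \tag{3.2}$$

Let $D\subset E_k$ be compact and convex, with $0\in D$. An index $l$ is *active* for $D$ if $k_l=k$ and the interior of $\Phi_l(D)$ contains a translate of $[0,1/l]^{d_l}$. A point $u\in2D$ is *$D$-rounded* if
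$$\Phi_lu\in q_l^{-1}\mathbb Z^{d_l}+q_l^{-l}\Phi_l(D)\quad\text{for every } l \text{ active for } D. \tag{3.3}$$

**Lemma 3.1** *Let $T_k:\mathbb R^n\to E_k$, $k\ge0$, be linear, and let $\lambda\in\Delta_n$. There is one $s\in\Delta_n$ such that $T_k(\lambda+s)$ is $T_k\Delta_n$-rounded for every $k$.*

*Proof.* Choose $s^l\in\Delta_n$ recursively. If $l$ is not active for $T_{k_l}\Delta_n$, put $s^l=0$. Otherwise $\theta_l\Phi_lT_{k_l}\Delta_n$ contains a translate of $[0,1/q_l]^{d_l}$, so we can arrange
$$\Phi_lT_{k_l}\Big(\lambda+\sum_{i\le l}\theta_is^i\Big)\in q_l^{-1}\mathbb Z^{d_l}.$$
By (3.2), $s=\sum_i\theta_is^i$ belongs to $\Delta_n$, and its tail after the $l$-th term belongs to $q_l^{-l}\Delta_n$. This gives (3.3). Also $\lambda+s\in2\Delta_n$. ∎

For a compact set $C\subset E_k$ containing $0$, let $\Pi(C)$ consist of the points that are $(\operatorname{conv}A)$-rounded for some compact $A$ with $0\in A\subset C$. We call $A$ a *witness* for such a point. Note that $0\in\Pi(C)$.

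**Lemma 3.2** *The set $\Pi(C)$ is compact.*

*Proof.* It is bounded. Let $u_n\to u$, where $u_n$ has witness $A_n$. Passing to a subsequence, assume that $A_n\to A$ in the Hausdorff metric. Then $0\in A\subset C$, the sets $D_n=\operatorname{conv}A_n$ converge to $D=\operatorname{conv}A$, and $u\in2D$.

By convexity, a compact subset of the interior of $\Phi_l(D)$ lies in the interior of $\Phi_l(D_n)$ for large $n$. Thus an index active for $D$ is eventually active for $D_n$, and (3.3) passes to the limit. ∎

Let $C_{k,0}=\bigcup_i[-1,1]e_i$, where the $e_i$ are the coordinate vectors of $E_k$. For $j\ge0$ put
$$C_{k,j+1}=C_{k,j}+C_{k,j}+[-1,1]\,\Pi(C_{k,j}). \tag{3.4}$$
For $j<0$ put $C_{k,j}=\{0\}$. All these sets are compact and balanced.

**Lemma 3.3** *The set $C_{k,k}$ has Lebesgue measure zero in $E_k$.*

*Proof.* An *atom of level $0$* is a coordinate vector. For $1\le j\le k$, an *atom of level $j$* is a point of $\Pi(C_{k,j-1})$ together with a witness. Its *rank* is the dimension of the span of that witness.

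By (3.4), each point of $C_{k,j}$ lies in the span of at most $3^j$ atoms of level at most $j$. An atom of level $j\ge1$ and rank $r$ lies in the span of $r$ points of its witness. It therefore lies in the span of at most $3^kr$ atoms of level less than $j$.

*Step 1: reduction to atoms of large rank.* Let $0\ne x\in C_{k,k}$. Start with a list of at most $3^k$ atoms whose span contains $x$. Suppose that the current list has $n$ members and contains an atom of positive level and rank at most $n$. Replace that atom by at most $3^kn$ atoms of lower level whose span contains it. Repeat as long as possible.

At each stage, record the numbers of atoms of levels $k,k-1,\dots,0$. These vectors strictly decrease lexicographically and satisfy (3.1). So the process stops, with
$$x\in\operatorname{span}\{u_1,\dots,u_n\},\qquad 1\le n<N_k,$$
where each atom $u_i$ either is a coordinate vector or has rank at least $n+1$.

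*Step 2: a common projection.* There is an integer matrix $\Phi$ that maps $E_k$, and the span of each witness in the final list, onto $\mathbb R^{n+1}$. Indeed, each of these finitely many requirements is ensured by the nonvanishing of a nonzero polynomial in the entries.

For each such witness $A$, the convex set $\Phi(\operatorname{conv}A)$ contains $0$ and spans $\mathbb R^{n+1}$, so it has interior points. Hence all large $l$ with $(k_l,\Phi_l)=(k,\Phi)$ are active for all the sets $\operatorname{conv}A$. For these $l$, (3.3) gives $p_1,\dots,p_n\in\mathbb Z^{n+1}$ with
$$\|\Phi u_i-p_i/q_l\|\le c_1q_l^{-l},$$
where $c_1$ is independent of $l$. When $u_i$ is a coordinate vector, we simply take $p_i=q_l\Phi u_i$.

For a positive integer $c$, let $Z(\Phi,c,l)$ be the set of $y\in c\mathbb B_k$ such that
$$\operatorname{dist}\big(\Phi y,\operatorname{span}\{p_1,\dots,p_n\}\big)\le cq_l^{-l}$$
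for some $p_1,\dots,p_n\in\mathbb Z^{n+1}$ of norm at most $cq_l$. We have shown that, for some $\Phi$ and $c$, the point $x$ belongs to $Z(\Phi,c,l)$ for infinitely many $l$.

*Step 3: counting.* Fix $\Phi$, and hence $n$, and fix $c$. There are at most $(2cq_l+1)^{n(n+1)}$ tuples $(p_i)$. For each tuple choose a unit vector $\xi\in\mathbb R^{n+1}$ orthogonal to all the $p_i$. The corresponding points $y$ satisfy $|\langle\Phi^{T}\xi,y\rangle|\le cq_l^{-l}$. Since $\Phi$ is onto, $\|\Phi^{T}\xi\|$ has a positive lower bound independent of $\xi$.

Thus $Z(\Phi,c,l)$ has measure at most a constant times $q_l^{\,n(n+1)-l}$, which is summable in $l$. By the Borel–Cantelli lemma, $\limsup_lZ(\Phi,c,l)$ is null. Countably many such sets cover $C_{k,k}\setminus\{0\}$. ∎

### Proof of Theorem 3.1

**The space.** Choose $\varepsilon_k,w_k,\rho_k$ recursively. Put $\varepsilon_0=1$ and $\varepsilon_k=2^{-k-1}\min_{j<k}\rho_j$ for $k\ge1$. Since $\operatorname{conv}C_{k,0}$ has positive measure, Lemma 3.3 provides $w_k\in\operatorname{conv}C_{k,0}$ with $\varepsilon_kw_k\notin C_{k,k}$. By compactness we can take
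$$0<\rho_k<\operatorname{dist}(\varepsilon_kw_k,C_{k,k}).$$
In particular $\rho_0<1$, so all $\varepsilon_k\le1$. For $m\ge0$ set
$$V_{k,m}=C_{k,k-m}+2^{-m}\rho_k\mathbb B_k .$$
These are compact balanced neighbourhoods in $E_k$, and
$$V_{k,m+1}+V_{k,m+1}\subset V_{k,m},\qquad aw_k\in V_{k,0}\ \Longrightarrow\ |a|<\varepsilon_k. \tag{3.5}$$

Let $X$ consist of those $x=(x_k)\in\prod_kE_k$ such that, for every $m$, we have $x_k\in V_{k,m}$ for all but finitely many $k$. By (3.5), $X$ is a vector space. We regard each $E_k$ as a subspace of $X$. Put
$$V_m=\{x\in X:x_k\in V_{k,m}\text{ for all }k\}.$$
The $V_m$ are balanced and absorbing, and $V_{m+1}+V_{m+1}\subset V_m$. They therefore define a vector topology.

For $m>k$, the set $V_{k,m}$ is the ball of radius $2^{-m}\rho_k$. So the coordinate maps are continuous, and the topology is Hausdorff and metrizable. Each $V_m$ is weakly closed, which proves (i). The truncations of any $x\in X$ converge to $x$. Hence the coordinate vectors span a dense subspace, and $X$ is separable.

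A Cauchy sequence $(x^n)$ has a coordinatewise limit $x$. Given $m$, closedness of the sets $V_{k,m+1}$ shows that, for large $n$, we have $x_k-x^n_k\in V_{k,m+1}$ for all $k$. By (3.5), $x\in X$ and $x^n\to x$. Thus $X$ is an F-space.

**Proof of (ii).** Since $C_{k,0}\subset V_k$, we have $w_k\in\operatorname{conv}V_k$. By (3.5), $w_k\notin V_0$. So $V_0$ contains no convex neighbourhood.

We show that $O(V_{m+1},V_m,1)$ holds. Let $x^1,\dots,x^n\in V_{m+1}$ and $\lambda\in\Delta_n$. Write
$$x^i_k=c^i_k+b^i_k,\qquad c^i_k\in C_{k,k-m-1},\quad\|b^i_k\|\le2^{-m-1}\rho_k .$$
Apply Lemma 3.1 to the maps $T_kt=\sum_it_ic^i_k$, and put $t=\lambda+s$.

If $k>m$, then $T_kt\in\Pi(C_{k,k-m-1})\subset C_{k,k-m}$, with witness $\{0,c^1_k,\dots,c^n_k\}$. If $k\le m$, then $T_kt=0$. As $\sum_it_i\le2$, we also have $\|\sum_it_ib^i_k\|\le2^{-m}\rho_k$. Hence $\sum_it_ix^i\in V_m$, as required.

**Proof of (iii).** We use a familiar way of producing a weakly dense subspace (compare [7]). Let $(y_k)_{k\ge1}$ list the coordinate vectors of all the blocks, each infinitely often, with $y_k\in E_0\cup\dots\cup E_{k-1}$. Let $G$ be the closed span of $\{w_k-y_k:k\ge1\}$.

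If $x^*\in X^*$, then $x^*(w_k)\to0$, because $w_k\in\operatorname{conv}V_k$. If $x^*$ also vanishes on $G$, then $x^*(y_k)\to0$. So $x^*$ vanishes on every coordinate vector, and $x^*=0$. Thus $(X/G)^*=\{0\}$.

It remains to show that $w_0\notin G$. Otherwise there are scalars $a_k$ with
$$w_0+\sum_{k=1}^na_k(w_k-y_k)\in V_1 .$$
Put $a_0=1$. For $0\le k\le n$, the $k$-th block of this vector is $a_kw_k-h_k$, where $\|h_k\|\le\sum_{k<j\le n}|a_j|$.

Suppose that $|a_j|<\varepsilon_j$ for $k<j\le n$. Then $\|h_k\|\le\rho_k/2$, so $a_kw_k\in V_{k,1}+V_{k,1}$, and (3.5) gives $|a_k|<\varepsilon_k$. Downward induction from $k=n$ yields $|a_0|<1$, a contradiction.

Hence $G\ne X$, and $X/G$ inherits one-sided local convexity from $X$. The last assertion of the theorem follows from Theorem 2.1. ∎

## 4. The failure of the theorem in quasi-Banach spaces

The first example of Theorem 3.1 cannot be made locally bounded.

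**Theorem 4.1** *Let $X$ be a quasi-Banach space in which every nonzero closed subspace has nonzero dual. If $X$ is not locally convex, then some lsc extended sublinear function on $X$ has no linear minorant.*

The hypothesis holds whenever $X^*$ separates points, as for $\ell_p$ and $H^p$. It also holds for the spaces of Ribe [10] and Kalton [8], whose duals do not separate points.

The main step is that one-sided local convexity improves to local convexity for a quasi-norm. A *$p$-seminorm* is a nonnegative absolutely homogeneous function whose $p$-th power is subadditive.

**Lemma 4.1** *Let $Q$ be the closed unit ball of a $p$-seminorm, $0<p\le1$. If $O(Q,RQ,M)$ holds for some $R,M\ge1$, then the $p$-seminorm is bounded on $\operatorname{conv}Q$.*

*Proof.* Put $\varepsilon=1/(M+1)$. Let $u_h$ be finitely many vectors with $\|u_h\|\le r$, and let $\mu'$ be a probability vector. Apply the hypothesis on the support of $\mu'$ and normalize the coefficients. This gives a probability vector $\nu$ with
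$$\operatorname{supp}\nu=\operatorname{supp}\mu',\qquad\nu\ge\varepsilon\mu',\qquad\Big\|\sum_h\nu_hu_h\Big\|\le Rr. \tag{4.1}$$

Fix $m$ with $(1-\varepsilon)^m\le1/4$, and put $L=2^m$. Let $x_1,\dots,x_n\in Q$, and let $\lambda\in\mathbb R^n$ be a probability vector. Define
$$Ta=\sum_ja_jx_j,\qquad\operatorname{ex}(a)=\sum_j(a_j-L\lambda_j)^+ .$$
The function $\operatorname{ex}$ is convex. Let $G_i$ be the set of probability vectors $a\in\mathbb R^n$ with
$$\|Ta\|\le R^i,\qquad\operatorname{ex}(a)\le(1-\varepsilon)^i.$$

**Claim.** *For $0\le i\le m$, some $b\in\operatorname{conv}G_i$ satisfies $b\le2^i\lambda$.*

The set $G_0$ contains the coordinate vectors, so $b=\lambda$ works for $i=0$. Suppose that $b=\sum_h\mu_ha^h$ works for some $i<m$, where $a^h\in G_i$ and $\mu$ is a probability vector. Write $a[\nu]=\sum_h\nu_ha^h$.

Let $\mu'\le2\mu$ be a probability vector. Apply (4.1) to $u_h=Ta^h$, and write $\nu=\varepsilon\mu'+(1-\varepsilon)\nu'$ with $\nu'$ a probability vector. Since $a[\mu']\le2b\le L\lambda$, we have $\operatorname{ex}(a[\mu'])=0$. Convexity gives $\operatorname{ex}(a[\nu])\le(1-\varepsilon)^{i+1}$. Hence $a[\nu]\in G_{i+1}$.

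Now start with $\omega=\mu$. While $\|\omega\|_1\ge1/2$, apply this construction to $\mu'=\omega/\|\omega\|_1$, and subtract from $\omega$ the largest multiple of $\nu$ that leaves it nonnegative. Each step shrinks the support, so the process ends. We obtain numbers $s_r>0$ and probability vectors $\nu^r$ with
$$\sum_rs_r\nu^r\le\mu,\qquad\sum_rs_r>1/2,\qquad a[\nu^r]\in G_{i+1}.$$
The vector $\sum_rs_ra[\nu^r]/\sum_rs_r$ lies in $\operatorname{conv}G_{i+1}$ and is at most $2b$. This proves the claim.

In particular there is some $a\in G_m$. It satisfies
$$\|\lambda-a/L\|_1=1-\frac1L+\frac{2\operatorname{ex}(a)}L\le1-\frac1{2L}.$$
Let $\kappa_n\le n^{1/p}$ be the supremum of $\|\sum_{j\le n}c_jx_j\|$ over $x_j\in Q$ and $\|c\|_1\le1$. Since $Q$ is balanced, it suffices to consider probability vectors $c$. Writing $T\lambda=Ta/L+T(\lambda-a/L)$ and taking the supremum, we get
$$\kappa_n^p\le(R^m/L)^p+\Big(1-\frac1{2L}\Big)^p\kappa_n^p .$$
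This bounds $\kappa_n$ independently of $n$. ∎

*Proof of Theorem 4.1.* By Proposition 2.1, it suffices to assume (AHB) and prove local convexity.

*Step 1: $X^*$ separates points.* Let $Q$ be the closed unit ball and $W=\operatorname{conv}Q$. With the notation (2.2),
$$\|x\|_0:=|x|_0^{1/p}=\sup_{\eta>0}\ \inf_{w\in\eta W}\|x+w\|$$
is a $\tau_0$-lsc $p$-seminorm. Its closed unit ball $Q_0$ contains $Q$ and is $\tau_0$-closed. Theorem 2.2 and scaling give $O(Q,RQ_0,M)$ for some $R,M\ge1$.

Let $x_1,\dots,x_n\in Q_0$ and $\lambda\in\Delta_n$. For $\eta>0$, choose $w_j^\eta\in\eta W$ with $\|x_j+w_j^\eta\|\le2$. There is $s^\eta\in\Delta_n$ with
$$\Big\|\sum_j(\lambda_j+Ms_j^\eta)(x_j+w_j^\eta)\Big\|_0\le2R .$$
Let $\eta\to0$ along a sequence for which $s^\eta$ converges. By $\tau_0$-lower semicontinuity we obtain $O(Q_0,2RQ_0,M)$.

Lemma 4.1 now gives a constant $K$ with $\|\cdot\|_0<K$ on $W$. Hence $W\subset KQ+\frac12W$. By iteration, each $x\in W$ admits vectors $y_i\in KQ$ with
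$$x-\sum_{i=0}^{n-1}2^{-i}y_i\in2^{-n}W\quad\text{for all }n.$$
The series converges in $X$. Continuous functionals are bounded on $W$ and separate points, so its sum is $x$. Therefore $\|x\|\le K(1-2^{-p})^{-1/p}$. Thus $W$ is bounded, and $X$ is locally convex.

*Step 2: the general case.* Let $J=\bigcap_{x^*\in X^*}\ker x^*$. The quotient $X/J$ has (AHB) and a separating dual, so it is locally convex by Step 1.

Suppose that $J\ne\{0\}$. By hypothesis, $J$ has a closed hyperplane $J_0$. Put $Y=X/J_0$, and let $e$ span $J/J_0$, with $|e|=1$. Then $Y$ has (AHB), the space $Y/\mathbb Re$ is locally convex, and $Y^*$ annihilates $e$. Such a vector is known to be a needle point in the sense of Roberts [11] (see [9] and the discussion in [5]). We prove directly the one-sided statement that we need.

**Claim.** *For $0<r<1$ there is a finite set $B\subset U_r$ in $Y$ with*
$$e\in\operatorname{conv}B\subset\mathbb R_+e+U_{r/3}.$$

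As $Y^*$ annihilates $e$, the convex hull of every neighbourhood contains $e$. As $Y/\mathbb Re$ is locally convex, $\mathbb Re+U_{r/3}$ contains a convex neighbourhood. Hence there is a finite set $A\subset U_r$ with
$$e\in P:=\operatorname{conv}A\subset\mathbb Re+U_{r/3}.$$
The sets $\Sigma=P\cap U_r$ and $P_\pm=P\cap(\pm\mathbb R_+e+U_{r/3})$ are compact, and $P=P_+\cup P_-$.

Suppose that $x=te+u=-t'e+u'$, with $t,t'\ge0$ and $u,u'\in U_{r/3}$. Then $|te|\le|(t+t')e|\le2r/3$, so $|x|\le r$. Thus $P_+\cap P_-\subset\Sigma$. Consequently, a connected subset of $P\setminus\Sigma$ that contains $e$ lies in $P_+$.

We now take a Delaunay cell of $\Sigma$. Let $\psi$ be the square of a Euclidean norm on $\operatorname{span}A$. Among the finite convex representations $e=\sum_j\lambda_jb_j$ with $b_j\in\Sigma$, choose one that minimizes $\sum_j\lambda_j\psi(b_j)$. The minimum exists because the convex hull of the graph of $\psi|_\Sigma$ is compact. Take the $b_j$ distinct and all $\lambda_j>0$. There are at least two of them, since $e\notin\Sigma$.

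Let $x=\sum_j\alpha_jb_j$ be a convex combination with all $\alpha_j>0$. If $x\in\Sigma$, then for small $\eta>0$ the representation
$$e=\eta x+\sum_j(\lambda_j-\eta\alpha_j)b_j$$
has smaller cost, by strict convexity. So these points $x$ form a convex set that contains $e$ and misses $\Sigma$. This set and its closure lie in $P_+$. The claim follows with $B=\{b_j\}$.

Adjoining $0$ to $B$ preserves the claim, because $\mathbb R_+e+U_{r/3}$ is star-shaped about $0$. Let $B_k$ be the resulting set for $r=2^{-k}$, and take $v_k=e$. Every sum (2.1) has the form $te+u$ with $t\ge1$ and $|u|\le1/3$, so its F-norm is at least $2/3$. By Lemma 2.1, $Y$ fails (AHB), a contradiction. Hence $J=\{0\}$, and $X$ is locally convex. ∎

By Proposition 2.1, the failure extends to every space that has a closed subspace or a quotient of the kind in Theorem 4.1. An example is $L_p[0,1]$, $0<p<1$, which contains $\ell_p$. We have not decided whether a nonzero quasi-Banach space with trivial dual can have (AHB), nor whether one-sided local convexity is necessary for (AHB) in every F-space.
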